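\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\renewcommand{\O}{\mathbf{O}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Atoms}{\mathbf{P}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}

\begin{document}

\title{Convergence of Boolean DeGroot Processes:\\ A Proof by Counting Opinion Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper gives a simpler proof of Christoff and Grossi's convergence theorem for the vote-copying model of liquid democracy: with finitely many agents and issues, a Boolean DeGroot process converges if and only if all its cycles are initially unanimous. The proof matches the opinion changes of an agent with the initial disagreements along her chain of influencers. It uses no structure theory of influence graphs, not even the fact that chains reach cycles. The same count yields the exact convergence time. It also yields a time bound for individually rational processes with unanimous cycles, for which we show that the diameter bound originally stated does not hold.
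\end{abstract}

\section{Introduction}

In liquid democracy \cite{behrens} a voter may entrust her vote to another voter, who may pass it on. Christoff and Grossi \cite{CG} model this as a diffusion of opinions: at every step, and on every issue, each agent copies the opinion of one fixed influencer. They call the resulting dynamics a \emph{Boolean DeGroot process} (BDP), and prove that it converges exactly when no cycle of influence contains two agents who initially disagree \cite[Th.~3]{CG}. This is the convergence result announced in their abstract, and we take it as the main theorem of their paper.\footnote{That paper also states a characterization of quota rules \cite[Th.~1]{CG}, which is independent of the convergence theorem. Its first claim is false as stated; see Appendix~\ref{app:quota}.}

\paragraph{Scientific context and contribution}
BDPs are instances of DeGroot's averaging model \cite{degroot} and of propositional opinion diffusion \cite{GLP}. More general binary dynamics are studied in \cite{CGstab,BGP}, and delegation cycles continue to attract attention \cite{brill}. BDPs are also Boolean networks with one input per node, which are customarily analyzed by reduction to their cycles \cite{FK,fink}. The proof in \cite{CG}, the simplest earlier one known to us, takes the same route. It finds the cycle that an agent depends on, observes that opinions there are frozen, and propagates them to the agent.

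That proof is already short. Our contribution is to remove these three steps, together with the graph-theoretic fact behind them, by counting how often an agent changes her mind instead of determining her final opinion.

The two ingredients of the count are familiar. Tracing an opinion back to its initial holder is the deterministic case of voter model duality \cite{HL}, and is implicit in \cite{CG}. Agents who disagree with their influencer are the \emph{unstable} nodes, or nodes calling for an update, used to study isolated Boolean circuits in \cite{remy,noual}. Moreover, our argument for the necessity of unanimity is essentially that of \cite{CG}. The simplification concerns sufficiency.

\paragraph{Outline}
Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:conv} proves the theorem and compares the two proofs. Section~\ref{sec:ir}, on which that proof does not depend, applies the count to constrained opinions. Section~\ref{sec:concl} concludes.

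\section{Binary Opinion Diffusion}\label{sec:prelim}

This section recalls the model of \cite[Sec.~4]{CG}.

\subsection{Opinions and influence graphs}

Let $N$ be a set of $n$ agents and $\Atoms$ a set of $m$ issues, both finite and non-empty. An \emph{opinion profile} $\O$ gives a value $O_i(p)\in\{\0,\1\}$ to each agent $i$ and issue $p$. An \emph{influence profile} $\G$ gives, for each issue $p$, a map $r_p:N\to N$. The agent $r_p(i)$, who may be $i$ herself, is the \emph{influencer} of $i$ on $p$. The \emph{influence graph} $G_p$ has the edges $i\to r_p(i)$.

The \emph{chain} of $i$ on $p$ is the infinite sequence $i,r_p(i),r_p^2(i),\dots$ If $r_p^k(j)=j$ for some $k\geq 1$, then $\{j,r_p(j),\dots,r_p^{k-1}(j)\}$ is a \emph{cycle} of $G_p$. So loops count as cycles. A cycle of $G_p$ is \emph{unanimous} in $\O$ if $O_i(p)$ is the same for all its members $i$.

\subsection{Boolean DeGroot processes}

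\begin{definition}[BDP]\label{def:bdp}
The BDP for $\O$ on $\G$ is the stream of profiles $\O^0,\O^1,\dots$ with $\O^0=\O$ and
\[
O_i^{t+1}(p)=O^t_{r_p(i)}(p)\qquad(i\in N,\ p\in\Atoms,\ t\geq 0).
\]
\end{definition}

In any stream of profiles, agent $i$ \emph{changes on $p$ at step $t$} if $O_i^t(p)\neq O_i^{t+1}(p)$. The stream \emph{converges} if there is a $T$ with $\O^t=\O^T$ for all $t\geq T$. The least such $T$ is its \emph{convergence time}.

\section{Convergence of BDPs}\label{sec:conv}

\subsection{Context: convergence from every profile}

The aperiodicity criterion for DeGroot processes \cite{jackson} describes the graphs on which \emph{all} initial opinions converge, and \cite[Th.~2]{GLP} gives a sufficient condition of the same kind. The theorem below is finer, since it decides convergence for each initial profile separately. Neither result is used in its proof.

\subsection{The characterization}

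\begin{theorem}[{Christoff and Grossi \cite[Th.~3]{CG}}]\label{thm:main}
For finite $N$ and $\Atoms$, and any $\G$ and $\O$, these two conditions are equivalent:
\begin{enumerate}
\item The BDP for $\O$ on $\G$ converges.
\item For every issue $p$, every cycle of $G_p$ is unanimous in $\O$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider any issue $p$ and write $r=r_p$. Call $j$ a \emph{dissenter} (on $p$) if $O_j(p)\neq O_{r(j)}(p)$. A cycle is thus unanimous exactly when it contains no dissenter. Applying Definition~\ref{def:bdp} $t$ times gives $O_i^t(p)=O_{r^t(i)}(p)$. Comparing times $t$ and $t+1$, we get
\begin{equation}\label{eq:key}
\text{$i$ changes on $p$ at step $t$}\iff\text{$r^t(i)$ is a dissenter.}
\end{equation}

\noindent\fbox{$1)\Rightarrow 2)$} A dissenter on a cycle occurs infinitely often in her own chain, so by \eqref{eq:key} she changes infinitely often.

\smallskip
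\noindent\fbox{$2)\Rightarrow 1)$} An agent who occurs twice in a chain lies on a cycle, and so is not a dissenter. By \eqref{eq:key}, each agent therefore changes at most $n$ times on each issue. Hence there are finitely many changes in all.
\end{proof}

\subsection{Comparison with the original proof}

The sufficiency argument in \cite{CG} works with the distance from an agent to a cycle, so it needs every agent to reach one. This rests on an earlier structural result \cite[Fact~5]{CG}, which shows that each connected component has a cycle, that the cycle is closed, and that it is unique. Agents on the cycle and agents off it are then handled separately.

The proof above has no preliminary lemma, components or distances, and treats all agents alike. Its only graph-theoretic step, that a repeated agent lies on a cycle, is the definition of a cycle.

To see that the structural result is not being used tacitly, note that the argument survives where that result is false. Let $N$ be infinite, with finitely many dissenters on $p$. Replacing $n$ by their number, the same lines show that every agent is eventually constant on $p$ if and only if all cycles of $G_p$ are unanimous. There need not be a common stopping time in this case, nor any cycle.

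\begin{example}
Let $N=\mathbb{Z}$ and $r_p(i)=i+1$, and let $O_i(p)=\1$ exactly when $i>0$. There are no cycles, and $0$ is the only dissenter. Each agent $i\leq 0$ changes once, at step $-i$, and the others never change.
\end{example}

\subsection{Two consequences}

We return to finite $N$. First, we recover the cycle criterion of \cite[Fact~6]{CG}.

\begin{corollary}
The BDP on $\G$ converges for every $\O$ if and only if all cycles of all the graphs $G_p$ are loops.
\end{corollary}

\begin{proof}
A loop is unanimous in every profile, and a longer cycle is not. Apply Theorem~\ref{thm:main}.
\end{proof}

Second, counting loses no quantitative information. Let $d_p(i)$ be the number of distinct dissenters on $p$ in the chain of $i$ on $p$. The \emph{distance} from $i$ to $j$ in $G_p$ is the least $t$ with $r_p^t(i)=j$, when there is one. The \emph{diameter} of $G_p$ is the largest such distance.

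\begin{corollary}\label{cor:time}
Suppose that the BDP for $\O$ on $\G$ converges. Then agent $i$ changes on $p$ exactly $d_p(i)$ times. The convergence time is $0$ if there are no dissenters, and otherwise equals
\[
1+\max\{t\mid r_p^t(i)\text{ is a dissenter on $p$, for some $i$ and $p$}\}.
\]
It is at most the largest diameter of the graphs $G_p$, and hence at most $n-1$.
\end{corollary}

\begin{proof}
No dissenter lies on a cycle, so none repeats in a chain, and both exact values follow from \eqref{eq:key}. For the bound, let $j=r_p^t(i)$ be a dissenter on $p$. If $r_p^a(i)=r_p^b(i)$ with $a<b\leq t+1$, applying $r_p^{t-a}$ gives $j=r_p^{b-a}(j)$, which puts $j$ on a cycle. So $i,r_p(i),\dots,r_p^{t+1}(i)$ are distinct, and $G_p$ has diameter at least $t+1$.
\end{proof}

\section{Excursus: Logically Interdependent Issues}\label{sec:ir}

Let $\gamma$ be a propositional constraint on the issues. In the \emph{individually rational} BDP of \cite[Sec.~4.4]{CG}, agent $i$ is offered at step $t$ the opinion $p\mapsto O^t_{r_p(i)}(p)$. She adopts it if it satisfies $\gamma$, and otherwise keeps her current opinion on all issues.

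According to \cite[Th.~5]{CG}, if all cycles are unanimous then this process converges, and does so within the largest diameter of the graphs $G_p$. The second assertion fails, because a delay on one issue can hold up another.

\begin{example}\label{ex:slow}
Let $N=\{0,\dots,n-1\}$ with $n\geq 4$, let $\Atoms=\{p,q\}$, and let $\gamma$ be $p\leftrightarrow q$. Agent $0$ accepts both issues and is her own influencer on both. All other agents initially reject both. For $k\geq 1$ put
\[
(r_p(k),r_q(k))=
\begin{cases}
(k-1,\,0)&\text{if $k$ is odd,}\\
(0,\,k-1)&\text{if $k$ is even.}
\end{cases}
\]
Both graphs have diameter $2$, and their only cycle is the loop at $0$. The opinion offered to $k\geq 1$ satisfies $\gamma$ exactly when $k-1$ already accepts both issues. So at time $t\leq n-1$ the agents $0,\dots,t$ accept both issues and the others reject both. The convergence time is $n-1$.
\end{example}

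Counting changes proves the first assertion and supplies a valid time bound. Dissenters and the numbers $d_p(i)$ still refer to the initial profile.

\begin{theorem}\label{thm:ir}
Let $N$ and $\Atoms$ be finite, and let every cycle of every $G_p$ be unanimous in $\O$. For any constraint $\gamma$, agent $i$ changes on $p$ at most $d_p(i)$ times in the individually rational BDP. The process converges in at most $\sum_{p\in\Atoms}\sum_{i\in N}d_p(i)\leq mn^2$ steps.
\end{theorem}

\begin{proof}
Fix $p$ and write $r=r_p$. Let $\delta(i)$ be $1$ if $i$ is a dissenter and $0$ otherwise. Let $c_T(i)$ count the changes of $i$ on $p$ at steps $t<T$.

Suppose that the changes of $i$ up to step $T$ occur at $t_1<\dots<t_k\leq T$, with $k\geq 1$. At these times $r(i)$ holds the successive values that $i$ adopts, so $r(i)$ changes between any two consecutive ones. If $\delta(i)=0$, then $r(i)$ starts with the same value as $i$, so she also changes before time $t_1$. Hence
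\[
c_{T+1}(i)\leq\delta(i)+c_T(r(i)),
\]
which is trivially true for $k=0$ as well. Since $c_0=0$, iteration gives $c_T(i)\leq\sum_{s<T}\delta(r^s(i))$. This sum is at most $d_p(i)$, because no dissenter repeats in a chain.

Finally, each profile determines the next, so after a step without changes nothing changes again. The convergence time is therefore at most the total number of changes.
\end{proof}

\section{Conclusions}\label{sec:concl}

In a BDP an agent changes her opinion once for each occurrence of a dissenter in her chain, and only members of cycles can occur twice. These two observations prove the convergence theorem of Christoff and Grossi in full, and give the exact convergence time. For individually rational processes with unanimous cycles the count remains an upper bound. We have not determined their worst-case convergence time: for two issues and $n\geq 4$, Example~\ref{ex:slow} and Theorem~\ref{thm:ir} place it between $n-1$ and $2n^2$.

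\appendix

\section{On the characterization of quota rules}\label{app:quota}

In binary aggregation with abstention, ballots and outcomes range over $\{\0,\1,\ast\}$, where $\ast$ stands for abstention. Suppose that $a$ voters accept an issue and $b$ reject it. A quota rule in the sense of \cite[Def.~1]{CG} accepts the issue when $a\geq\lceil q_{\1}(a+b)\rceil$, for a fixed $q_{\1}\in(0,1]$. The first claim of \cite[Th.~1]{CG}, repeated in \cite[Th.~1]{CGtark}, identifies the quota rules with the anonymous, independent, monotonic and responsive aggregators.

Take two voters, one issue and no constraint. Let $F$ return $x\in\{\0,\1\}$ when both voters choose $x$, and $\ast$ otherwise. This rule is anonymous because it is symmetric in the voters, independent because there is only one issue, and responsive because it attains both $\0$ and $\1$. Monotonicity requires that an outcome $x\in\{\0,\1\}$ be preserved when a voter who did not choose $x$ switches to $x$ or to $\ast$. This holds vacuously, since the outcome is $x$ only when both voters chose $x$.

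Yet $F(\1,\ast)=\ast$, whereas every quota rule accepts at this profile, as $1\geq\lceil q_{\1}\rceil$. So $F$ satisfies the four axioms and is not a quota rule.

\end{document}
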